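# Pinwheel Scheduling with Logarithmically Many Tasks is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinwheel Scheduling asks for a perpetual schedule of $k$ unit-length tasks in which task $i$ recurs at least every $a_i$ days. Gąsieniec, Smith and Wild showed that for each $k$ the schedulable instances have a finite Pareto surface. Their bounds are doubly exponential in $k$, and they conjectured much smaller ones. We show that the doubly exponential bounds are right, including the leading constant in the top exponent. Every language in nondeterministic linear space reduces in polynomial time to Pinwheel Scheduling with binary frequencies, using only $\log_2 n+(\log\log n)^{O(1)}$ tasks for inputs of length $n$. It follows that (1) the Pareto surface has $2^{2^{(1\pm o(1))k}}$ members, (2) running time $2^{2^{(1+o(1))k}}$ is optimal under the Exponential Time Hypothesis, and (3) kernel size $2^{(1+o(1))k}$ is optimal unless $\mathrm P=\mathrm{PSPACE}$.

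## 1 Introduction

A Pinwheel Scheduling instance is a list $A=(a_1,\dots,a_k)$ of positive integers, called *frequencies*. A schedule assigns at most one of the $k$ tasks to each day, and days without a task are *holidays*. The schedule is *valid* if every $a_i$ consecutive days contain task $i$, and $A$ is *schedulable* if it has a valid schedule. Frequencies are written in binary, $N$ is the input length, and logarithms have base 2.

An instance whose density $\sum_i 1/a_i$ exceeds 1 is unschedulable. Density at most $5/6$ guarantees a schedule, as conjectured by Chan and Chin [1] and proved by Kawamura [9]. Between these values the answer depends on the individual frequencies.

Gąsieniec, Smith and Wild [6] showed that for fixed $k$ this dependence has a finite description. An instance is schedulable exactly when it lies componentwise above a member of the *Pareto surface* $\mathcal C_k$, the set of minimal schedulable instances. They computed $|\mathcal C_k|=1,1,2,6,23$ for $k\le5$, and deduced from finiteness that the problem is fixed-parameter tractable in $k$. Their bound on $m(k)$, the largest frequency in $\mathcal C_k$, is doubly exponential. Their Kernel Conjecture proposed $m(k)=2^{k-1}$, which would give a kernel of $O(k^2)$ bits and running time $2^{O(k^2)}+N^{O(1)}$.

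We determine the true dependence on $k$. Our main theorem is that $k$ tasks can encode any nondeterministic computation whose input length and space are $2^{(1-o(1))k}$. This has the following consequences, for every $\varepsilon>0$.

* Pinwheel Scheduling is PSPACE-complete even for $k\le(1+o(1))\log N$.
* Unconditionally, both $|\mathcal C_k|$ and $m(k)$ equal $2^{2^{(1\pm o(1))k}}$.
* Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $2^{2^{(1-\varepsilon)k}}N^{O(1)}$.
* Unless $\mathrm P=\mathrm{PSPACE}$, there is no kernel of $O(2^{(1-\varepsilon)k})$ bits.

These results are asymptotic. The constants involved are very large, so we learn nothing about small $k$.

The proof has two parts. We first add a *supervisor*, a small automaton that restricts the pattern of holidays. Under supervision, each additional task roughly squares the spare capacity, so about $\log n$ tasks force a schedule to be exact for $2^{\Theta(n)}$ days. The phases of a constant number of further tasks then serve as $n$-bit counters.

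We then replace the supervisor by ordinary tasks. The difficulty is that these tasks must leave some days free, and a schedule can spend a free day on tampering with the automaton. We make free days rare, bound the damage that one of them can do, and store the automaton's state redundantly enough to survive it.

**Outline.** Section 2 fixes notation and recalls the upper bounds. Section 3 states the main results and derives their consequences. Sections 4 and 5 prove the two parts, each with its own local notation. Section 6 concludes, and Appendix A contains two standard encodings.

### 1.1 Related Work

Holte et al. [7] introduced the problem and placed it in PSPACE. Kleinberg and Mishra [10] proved NP-hardness, and Kobayashi, Lin and Swernofsky [12] proved strong NP-completeness at density 1. Kobayashi and Lin [11] gave fixed-parameter algorithms in $k$ for variants of the problem.

The Kernel Conjecture is reported to fail for small $k$. A six-task counterexample appears in [13], and Dutu [3] gives an unrefereed computer-assisted proof that $m(7)=81$.

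Closest to our work is the PSPACE-completeness proof of Fotakis et al. [5], which uses polynomially many tasks. Several devices in Section 5 appear there first:

* rounds with few usable days, within which a task can move only a bounded distance forward;
* private primes as labels, adjacency tests, and a climbing task that orders a calendar;
* two alternating banks of variables, following Orlin's periodic satisfiability [14].

Their reduction needs one long regular window of a saturated instance. We need an instance that leaves holidays and controls them at all times, so we give a separate construction with full proofs.

We also use greedy Egyptian fractions, a token bucket, complementary counters for detecting loss, and replication against faults in the spirit of von Neumann [15]. All four ideas are classical.

## 2 Preliminaries

Every schedulable instance has a periodic schedule [7], so we index days by $\mathbb Z$. Reversing time preserves validity. A *hop* of a task is the interval $(t,t']$ between two consecutive executions. We write $A\sqcup B$ for the union of two lists, and $TA$ for $A$ with all frequencies multiplied by $T$. Instances are compared componentwise after sorting.

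We use two facts about the state graph [6, Section 2]. Schedulability can be decided in time $O(k\prod_i a_i)$. If some periodic valid schedule has a holiday, then one of period at most $\prod_i a_i$ does. The next bounds restate the argument of [6, Section 3].

**Proposition 2.1 (Upper bounds).** *We have $m(k)\le k^{2^{k-1}}$ and $|\mathcal C_k|\le k^{2^k}$. The problem has a kernel of $2^{k+O(\log k)}$ bits and can be solved in time $2^{2^{k+O(\log k)}}+N^{O(1)}$.*

*Proof.* Let $A\in\mathcal C_k$ be sorted and $0\le j<k$. Its first $j$ tasks have a schedule with a holiday at least every $a_1\cdots a_j$ days. The other tasks can take these holidays in turn, so minimality gives $a_{j+1}\le k\,a_1\cdots a_j$. By induction $a_{j+1}\le k^{2^j}$, which gives both bounds. Capping all frequencies at $k^{2^{k-1}}$ therefore preserves schedulability. This is the kernel, and we solve it with the state graph. ∎

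The instance $(2)\sqcup 2A$ is schedulable if and only if $A$ is. In one direction, put the new task on alternate days. In the other, delete its days, noting that no two of the remaining days were adjacent. We call this operation *padding*.

### 2.1 Supervised Schedules

A *supervisor* $\mathcal M$ is a nondeterministic automaton over $\{0,1\}$ whose states are bit strings. Its transition relation is given by a Boolean circuit of size $|\mathcal M|$. It *accepts* $(y_t)_{t\in\mathbb Z}$ if it has a two-sided infinite run on this sequence.

A *supervised schedule* for $(A,\mathcal M)$ is a schedule in which every holiday is marked as *claimed* or *idle*, such that $\mathcal M$ accepts the indicator sequence of the claimed days. The supervisor does not see which task uses an unclaimed day.

A supervised schedule is *valid* if it is valid for $A$. It is *weakly valid* if every task occurs infinitely often in both directions and each hop of task $i$ contains at most $a_i$ non-idle days.

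## 3 The Dependence on the Number of Tasks

**Theorem 3.1 (Few tasks).** *For every $\mathcal L\in\mathrm{NSPACE}(n)$ there is a polynomial-time reduction from $\mathcal L$ to Pinwheel Scheduling that maps words of length $n$ to instances with at most $\log n+(\log\log n)^{O(1)}$ tasks.*

This follows from the next two theorems by mapping $w$ to $I_w=B\sqcup TA_w$, where $B$ and $T$ are computed from $\mathcal M_w$. Short words are handled by a table.

**Theorem 3.2 (Supervised hardness).** *Fix $\mathcal L\in\mathrm{NSPACE}(n)$. From a word $w$ of sufficiently large length $n$ one can compute in polynomial time an instance $A_w$ with $\log n+O(1)$ tasks and a supervisor $\mathcal M_w$ of size $(\log\log n)^{O(1)}$ such that:*

1. *If $w\in\mathcal L$, there is a valid supervised schedule.*
2. *If there is a weakly valid supervised schedule, then $w\in\mathcal L$.*
3. *The frequency of one distinguished task determines $w$. If this frequency is lowered, no weakly valid supervised schedule exists.*

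*All words of length $n$ give the same number of tasks, and only $O(\log n)$ different supervisors.*

**Theorem 3.3 (Simulation).** *From a supervisor $\mathcal M$ one can compute in polynomial time an instance $B$ and an integer $T$ such that for every instance $A$:*

1. *If $(A,\mathcal M)$ has a valid supervised schedule, then $B\sqcup TA$ is schedulable.*
2. *If $B\sqcup TA$ is schedulable, then $(A,\mathcal M)$ has a weakly valid supervised schedule.*

We derive the consequences first.

**Corollary 3.4 (Complexity).** *Pinwheel Scheduling is PSPACE-complete even for $k\le\log N+(\log\log N)^{O(1)}$. Let $\varepsilon>0$. Under ETH it cannot be solved in time $2^{2^{(1-\varepsilon)k}}N^{O(1)}$. Unless $\mathrm P=\mathrm{PSPACE}$, it has no kernel of $O(2^{(1-\varepsilon)k})$ bits.*

*Proof.* The class $\mathrm{NSPACE}(n)$ contains PSPACE-complete languages, and the distinguished frequency of Section 4 has more than $n$ bits. This gives the first claim.

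The instances of Theorem 3.1 satisfy $2^{(1-\varepsilon)k}\le n^{1-\varepsilon+o(1)}$. A 3-SAT formula with $c$ clauses has length $n=O(c\log c)$, so the supposed algorithm would decide it in time $2^{o(c)}$. This contradicts ETH by the sparsification lemma [8].

For kernels we use self-reduction (cf. [2]). Pinwheel Scheduling is itself in nondeterministic linear space, since one can guess a cycle of the state graph step by step. Theorem 3.1 followed by the supposed kernel would shorten every sufficiently long instance in polynomial time. Repeating this would solve a PSPACE-complete problem in polynomial time. ∎

**Corollary 3.5 (Pareto surfaces).** *For large $k$, both $\log\log|\mathcal C_k|$ and $\log\log m(k)$ lie between $k-(\log k)^{O(1)}$ and $k+\log\log k$.*

*Proof.* The upper bounds are Proposition 2.1. For the lower bounds, let $\mathcal L$ contain all words. Choose $n$ with $\log n\ge k-(\log k)^{O(1)}$ such that the $2^n$ schedulable instances $I_w$ have at most $k$ tasks. At least $2^n/O(k\cdot k!)$ of them share both their supervisor and the permutation that sorts their tasks.

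For two of these, the componentwise minimum is $B\sqcup T\min(A_w,A_{w'})$. It is unschedulable by Theorem 3.3(2) and Theorem 3.2(3). This remains true after padding to exactly $k$ tasks, so no member of $\mathcal C_k$ lies below both instances. This bounds $|\mathcal C_k|$ from below, and $|\mathcal C_k|\le m(k)^k$ gives the bound on $m(k)$. ∎

A periodic schedule for a minimal instance has period at least its largest frequency. So some schedulable $k$-task instances need period $2^{2^{(1-o(1))k}}$.

## 4 Engineering Hard Supervised Instances

This section proves Theorem 3.2. Let $x$ be the integer with binary expansion $1w$, and put $Y=9x+4$.

We use a nondeterministic machine with a finite control and $d$ counters ranging over $\{0,\dots,Y\}$. In one step it sees which counters equal $0$ or $Y$, changes its control state, and adds some $\Delta_j\in\{-1,0,1\}$ to each counter $j$.

**Lemma 4.1 (Counter machine).** *There is such a machine, depending only on $\mathcal L$, whose configuration graph has a cycle if and only if $w\in\mathcal L$.*

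The proof is in Appendix A. The configuration graph has $2^{O(n)}$ vertices.

### 4.1 The Tasks

Put
$$z=4Y+26=36x+42,\qquad q=z^2+2,\qquad c=qz.$$
Let $\ell=\lceil\log n\rceil+\gamma$ for a sufficiently large constant $\gamma$, and let $k'=\ell+4d+2$. Let $M$ be the least number of the form $2\cdot3^\mu$ above $18k'$. Then $z\equiv6\pmod{36}$, $c\equiv12\pmod{36}$ and $\gcd(z,M)=6$.

The instance $A_w$ has $k'$ tasks:

* a *clock* of frequency $z$, which is the distinguished task;
* a *herald* of frequency $c$;
* $4d$ *pebbles* of frequency $c+4$;
* *ballast* tasks of frequencies $b_1,\dots,b_\ell$.

To choose the ballast, start from $\rho_0=\frac1{6M}-\frac1z-\frac{4d+1}c$, which is at least $\frac1{12M}$. Let $b_j$ be the least odd multiple of $M$ that is at least $1/\rho_{j-1}+1$, and put $\rho_j=\rho_{j-1}-1/b_j$. Then
$$\rho_{j-1}^2/2\le\rho_j\le3M\rho_{j-1}^2 .$$
So all frequencies have polynomially many bits, and $\delta:=\rho_\ell$ satisfies $0<\delta\le2^{-2^\gamma n}$.

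Write $P_i=c$ for pebbles and $P_i=a_i$ for all other tasks. By construction,
$$\sum_i\frac1{P_i}=\frac1{6M}-\delta. \tag{1}$$

### 4.2 The Supervisor

The supervisor counts days modulo $2M$, and we shift time so that its count is correct. It enforces five rules.

**(S1)** It keeps a debt $\beta_t\in\{0,\dots,12Mk'\}$. On claimed days $\beta_{t+1}\ge\beta_t-1$, and on other days $\beta_{t+1}\ge\beta_t-1+6M$.

**(S2)** Every unclaimed day is $0\bmod4$ (a *signal*), $1\bmod6$ (a *marker*), or $5\bmod18$.

**(S3)** The three days after a marker are claimed. Consecutive markers differ by $z$ modulo $M$.

**(S4)** The days between consecutive markers $t<t'$ form a *basin*. Its *positions* $0,1,\dots$ are the multiples of 4 in $[t+4,t'-3]$, and signals occur only at positions. Basins with signals are grouped into *reports*. A report consists of consecutive basins numbered $0,\dots,2d$, with one signal in basin 0 and two in each of the others.

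**(S5)** Reports alternate between value reports and move reports.

* In a *value report*, each pair of signals is at adjacent positions $p,p+1$, with at least two positions before it and at least one after it. The pair shows the value $p-2$. For $1\le j\le d$, the supervisor regards counter $j$ as $0$ if exactly two positions precede the pair in basin $j$, and as $Y$ if exactly one follows it.
* The supervisor then chooses a transition of the machine. In the following *move report*, the signals must be $3-\Delta_j$ positions apart in basin $j$ and $3+\Delta_j$ positions apart in basin $d+j$.

A basin with $t'-t=z$ has $Y+5$ positions, so the values and the two tests mean what they should. Rules (S4) and (S5) need $O(1)$ bits of state, and the other rules need $O(\log\log n)$. The circuit has size $(\log\log n)^{O(1)}$, and it depends only on $n$ and $z\bmod M$.

### 4.3 Completeness

Suppose the configuration graph has a cycle. Execute the clock on $1+z\mathbb Z$ and ballast task $j$ on $5+18j+b_j\mathbb Z$. The ballast tasks then have distinct residues modulo $M$.

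Start a report every $q$ basins, with the herald at position 0 of basin 0. The pebbles follow the cycle. Basin $j$ shows the value of counter $j$, and basin $d+j$ shows $Y$ minus that value. A pair that must be $g$ positions apart in the move report goes through
$$(p,\,p+1),\qquad(p+2-g,\,p+2),\qquad(p+3-g,\,p+4-g).$$
No pebble advances by more than one position, so every pebble hop has length at most $c+4$.

Claim all holidays. Rules (S2)–(S5) hold by construction. By (1), any $h$ consecutive days contain at most $h/(6M)+2k'$ executions. For (S1), let $\beta_t$ be the maximum of $6M\cdot(\text{executions})-(\text{length})$ over all intervals ending just before $t$, including the empty one. This proves part 1.

### 4.4 Soundness

Take a weakly valid supervised schedule. We may assume it is periodic. Indeed, the supervisor's state and the numbers of non-idle days since each task's last execution take finitely many values. We can therefore repeat a segment that contains every task and joins two days on which these data agree.

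Let $f_i$ be the number of executions of task $i$ per day, and let $\iota$ be the fraction of idle days. By (S1) and (1),
$$\sum_i\Bigl(f_i-\frac1{P_i}\Bigr)+\iota\le\delta. \tag{2}$$

A hop of a pebble is *short* if it contains fewer than $q$ clock executions. A hop of any other task $i$ is *short* if it contains fewer than $a_i$ non-idle days. A hop is *regular* if it is not short and contains no idle day. Let $\sigma_i$ be the number of short hops of task $i$ per day.

Both ends of a regular clock hop are markers, by (S2) and $z\equiv6\pmod{36}$.

**Lemma 4.2 (Regular window).** *Some interval of at least $1/(6k'\sqrt\delta)-1$ days has no idle day, and all hops starting in it are regular. Every pebble hop inside it contains exactly $q$ clock executions.*

*Proof.* For a task other than a pebble, counting non-idle days gives $1-\iota\le a_if_i-\sigma_i$. Hence
$$f_i-1/P_i\ge(\sigma_i-\iota)/a_i. \tag{3}$$

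Consider a pebble hop $(t,t']$ that contains $e$ irregular clock hops and $e'$ idle days. It contains at most $q$ regular clock hops, and so at most $q+1+e$ clock executions.

If $e=e'=0$, it contains at most $q$ clock executions. Otherwise the last of them is a marker on a day at least $t+1+c$, and (S3) gives $t'\ge t+c+5$.

In all cases the hop thus contains at most $q+2e+e'$ clock executions. Write $f_*,\sigma_*$ for the rates of the clock. Summing over the hops of pebble $i$ gives
$$f_*\le qf_i-\sigma_i+2(\sigma_*+\iota)+\iota .$$
Since $f_*\ge1/z-\iota$, we obtain
$$f_i-1/P_i\ge(\sigma_i-2\sigma_*-4\iota)/q. \tag{4}$$

Substitute (3) and (4) into (2). As $q>z^2$, the coefficient of $\sigma_*$ is at least $1/(2z)$, and that of $\iota$ is at least $1/2$. Therefore $\iota\le2\delta$, and $\sigma_i\le2\delta a_i$ for every $i$.

So $\sigma_i\le2\sqrt\delta$ whenever $a_i\le\delta^{-1/2}$. Any remaining task $i$ is ballast. Substituting the bounds for all other tasks into (2) gives $\sigma_i\le f_i\le1/a_i+\delta\le2\sqrt\delta$.

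Idle days and starting days of irregular hops thus have total rate at most $6k'\sqrt\delta$. A longest interval without such days is as required. ∎

We now work inside this window, away from its ends, and identify the tasks.

*The markers are exactly the clock executions.* Suppose there are $j>0$ further markers between two consecutive clock executions. By (S3), $M/6$ divides $j$, and these markers take $M/6>k'$ different residues modulo $M$. But each ballast task keeps a single residue, and the herald and each pebble occur at most once there. This is a contradiction.

*Ballast tasks give no signals.* We have $b_j\equiv2\pmod4$, and days that are $2\bmod4$ are claimed.

*The herald always gives a signal.* It is not on a marker. If it were on a day that is $5\bmod18$, its next day would be $17\bmod18$, which is claimed.

Each herald execution therefore lies in a report. That report has $4d+1$ signals, while the herald and each pebble occur exactly once in any $q$ consecutive basins. So each of these tasks supplies one signal of the report. Reports recur every $q$ basins, each task keeps its basin within the report, and its position grows by at most one from report to report.

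A pair at $(p,p+1)$ consequently has its later signal at position at most $p+2$ in the move report. If the gap there is $g$, its earlier signal is at most at $p+2-g$, and then at most at $p+3-g$ in the next value report. So the value in basin $j$ increases by at most $\Delta_j$, and the value in basin $d+j$ increases by at most $-\Delta_j$.

The sum of all $2d$ values thus never increases. Whenever it stays the same, the counters perform the chosen transition exactly. The sum drops at most $2dY$ times. For large enough $\gamma$, the window therefore contains a correct run with more steps than there are configurations. The configuration graph has a cycle, which proves part 2.

If the clock's frequency is lowered, a periodic weakly valid schedule is also one for $A_w$, and all its clock hops are short. This contradicts Lemma 4.2 and proves part 3. ∎

## 5 Engineering the Supervisor

This section proves Theorem 3.3. We turn $\mathcal M$ into local constraints, these into moving tasks on a periodic calendar, and the calendar into frequencies. Throughout, $\omega$ is an even integer polynomial in $|\mathcal M|$. We take it larger than a sufficiently large absolute constant.

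### 5.1 Strip Systems

A *strip system* of width $\omega$ has $\kappa$ bits at each site $(n,i)$, where $n\in\mathbb Z$ is the *line* and $1\le i\le\omega$ is the *column*. For each $i<\omega$ it lists forbidden patterns on $\{n,n+1\}\times\{i,i+1\}$, the same for all $n$. A *solution* is an assignment with no forbidden pattern.

Let $p(n)$ be the first bit of site $(n,1)$. Line $n$ is a *rise* if $p(n)=0$ and $p(n+1)=1$.

**Lemma 5.1 (Tableau).** *There is an absolute constant $\kappa$ with the following property. Let $\omega$ be at least a suitable polynomial in $|\mathcal M|$, and let $\omega\le L\le2^{\omega-1}$. In time polynomial in $\omega$ one can compute a strip system whose solutions have, as their sets of rises, exactly the translates of the sets*
$$\{(2t+1)L:t\in\mathbb Z\}\cup\{2tL:y_t=1\},\qquad y\text{ accepted by }\mathcal M.$$

The proof is in Appendix A. We choose $L$ in Section 5.3.

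### 5.2 Walkers

Put $K=4\kappa+1$ and $r=K+1$, and fix distinct primes $s_0,\dots,s_K>48\kappa$. Here time proceeds in *steps*, and space consists of $D=5r(\omega+2)$ *cells*, numbered from 0. For $1\le\ell\le\omega+1$, *level* $\ell$ is the block of $r$ cells starting at $5r\ell$. Distinct levels are more than $4r$ cells apart.

A *walker* of class $c$ makes a visit to a cell every $s_c$ steps. Between visits it can go up at most $r$ cells, and down any distance.

Each class $c\ge1$ has $8\kappa$ *tracks*: one for each choice of a line parity, a column parity, and one of the $2\kappa$ literals of a site. Each track has its own residue modulo $s_c$ and is *present* at those steps. It carries one walker for each column $i$ of its parity. This walker *uses* level $i$ for "false" and level $i+1$ for "true".

Class 0 has one track with a single walker, the *cashier*, which uses levels 1 and 2.

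**The calendar.** We specify the set $O_\tau$ of *open* cells at step $\tau$. By default, each level has as many open cells as there are present walkers that use it, and no other cell is open. We divide time into *segments* of $5s_0\cdots s_K$ steps and modify the default in two ways. The steps needed for each exist by the Chinese remainder theorem.

* A *reset segment* for a track has six consecutive visits at which this track alone is present. At the $j$-th of them, for $j=0,\dots,5$, only the cells $5ri+jr$ are open, where $i$ ranges over the track's columns.
* A *test segment* for two or more tracks of distinct classes has five steps at which exactly these tracks are present. At these steps we may close one cell in any level that all these tracks use. This forbids their walkers for that level to be on it all together. One segment serves all levels.

Each line $n$ has a *phase*, consisting of four parts in this order.

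1. Reset all tracks with the parity of line $n$.
2. For complementary literals of line $n$, held in any two distinct classes, test that they are not both true.
3. Test each forbidden pattern on lines $n-1,n$, once for every assignment of distinct classes to its $4\kappa$ bits. In column $i$ use the literals that the pattern makes true, and in column $i+1$ those that it makes false. The pattern occurs exactly when all these walkers are on level $i+1$. Also test, for every class, that the cashier and the walker for $\neg p(n)$ are not both on level 1 and not both on level 2.
4. For complementary literals of line $n-1$, held in any two distinct classes, test that they are not both false.

In parts 2–4 we give a segment to every eligible set of tracks, whether or not it is needed. An odd phase followed by an even phase forms a *cycle* of $s$ steps, starting at step 0. We add default segments to make $s$ coprime to 6. The number $s$ is an absolute constant.

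At every step there are at least as many open cells as present walkers, since each walker uses two levels and a test involves at least two tracks.

Given a solution of the strip system, the walkers can follow it on distinct open cells. Each climbs during its reset and then takes the level of its literal. The cashier takes level $1+p(n)$ in phase $n$. Its move up after a rise is the only move that exceeds $r$ cells.

**Faults.** For the converse, let up to three residues of steps modulo $s$ be *spoiled*. A class *behaves* during an interval if each of its walkers

* makes its visits at the steps of one residue class modulo $s_c$,
* goes up at most $r$ cells between visits, and
* at unspoiled steps, occupies an open cell that no other walker occupies.

**Lemma 5.2 (Fault tolerance).** *Suppose all classes but at most one behave during an interval of at least ten cycles. Outside its first and last two cycles:*

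1. *Every track of a behaving class carries its intended number of walkers.*
2. *The behaving classes $c\ge1$ agree on the value of every bit, and these values contain no forbidden pattern.*
3. *If class 0 behaves, there is no rise.*

*Proof.* A residue class that is not a track contains an unspoiled step with no open cell. So every walker of a behaving class is on a track. For $c\ge1$, an unspoiled reset step has only $\omega/2$ open cells. Each track thus carries at most, and hence exactly, $\omega/2$ walkers. This proves part 1.

Between consecutive unspoiled visits a walker goes up at most $4r$ cells. So its level cannot increase, except during a reset of its own track. Even then it cannot pass from one column's pair of levels to a higher pair. Each unspoiled reset step has exactly one walker per column of the track, so no walker can fall to a lower pair either. Each walker therefore keeps its column, and between resets its literal can only change from true to false.

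Every test has an unspoiled step. Take complementary literals of line $n$ in distinct behaving classes. One is false at its test in part 2 of phase $n$, and stays false. The other is then true at the test in part 4 of phase $n+1$, so it was true throughout.

At least three classes $c\ge1$ behave, so any two copies of a literal are complementary to a common copy of its negation. They therefore agree. At least $4\kappa$ such classes behave, so every forbidden pattern is tested on behaving classes alone. This proves part 2.

A behaving cashier is on level 1 or 2 at unspoiled steps when it is alone, and its level never increases. Its tests put it on level $1+p(n)$ in phase $n$. This proves part 3. ∎

### 5.3 The Instance

We describe $B$ together with its intended schedule. Days are grouped into *rounds* of $U$ days, for a large multiple $U$ of 3. Put $W=2D$ and $S=6s$. Each round has $W$ *lanes*. Lane $x$ of round $t$, called *place* $(t,x)$, is day $tU+\operatorname{off}(x)$, where
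$$\operatorname{off}(2j)=3j+1,\qquad \operatorname{off}(2j+1)=3j+2\qquad(0\le j<D).$$

The *background* consists of one task of frequency 3 and $2U/3-W$ tasks of frequency $U$. It fills all days outside the lanes.

Step $\tau$ is round $6\tau$, and its cell $j$ consists of the days at offsets $3j,3j+1,3j+2$. The places $(6\tau,2j)$ with $j\in O_\tau$ are *open*.

For $a\in\mathbb Z/s$, the *body* $(a,x)$ consists of the places $(t,x)$ with $t\equiv a\pmod s$. Modulo $S$ it has six places, one for each residue of $t$ modulo 6. A body is *closed* if none of them is open. Otherwise its five non-open places are called *singles*. Lane 0 and the odd lanes contain only closed bodies, and every lane contains some closed body.

Give each closed body and each single a private prime, its *colour*, and reserve one more prime $\Gamma$. All these primes lie in $(W^4,2W^4)$ and are $1\bmod S$. There are enough by the prime number theorem for arithmetic progressions. We choose $\Gamma$ and the colours of lane 0 as functions of $\omega$ alone. For $1\le y\le5$, let $\chi(y,a,x)$ be the colour of the places $(t,x)$ with $t\equiv y\pmod6$ and $t\equiv a\pmod s$.

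A *regular task* with *period* $b$ and *slack* $\sigma$ has frequency $bU+\sigma$. The slack is zero unless stated otherwise. There are five kinds.

* **Walkers.** Those of class $c$ have period $6s_c$ and slack $3r$.
* **Partners.** For each step modulo $s$, the surplus of open cells over present walkers is filled by tasks of period $S$ and slack $3D$.
* **Anchors and plugs.** A single of colour $\pi$ has $\pi-1$ *anchors* of period $S\pi$, which fill its rounds $t\not\equiv0\pmod\pi$. A closed body of colour $\pi$ has $\pi-2$ anchors of period $s\pi$, which fill its rounds $t\not\equiv0,1\pmod\pi$. It also has two *plugs*. One has period $2s\pi$ and fills the even rounds with $t\equiv0\pmod\pi$. The other has period $3s\pi$ and fills the multiples of 3 with $t\equiv1\pmod\pi$.
* **Probes.** Consider the paths $g:\mathbb Z/s\to\{0,\dots,W-1\}$ that are constant outside at most two points, together with the *staircase* $g(6\tau)=2\tau$ for $0\le\tau<s$. For each such $g$ and each $1\le y\le5$ there is a probe of period $6\Gamma Z$, where $Z=\prod_a\chi(y,a,g(a))$. Its slack is $\max_a\bigl(\operatorname{off}(g(a+6))-\operatorname{off}(g(a))\bigr)$.
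* **Fillers,** defined below.

Anchors and plugs completely fill the non-open places in rounds divisible by 6. In all other rounds, every place has a vacant residue modulo its colour. Each probe takes residue $y$ modulo 6, a vacant residue modulo each of its colours, and a private residue modulo $\Gamma$. There are only $O(W^3)<\Gamma$ probes. Since $6\Gamma Z\equiv6\pmod S$, a probe follows its path in order.

For each place of colour $\pi$, split its vacant residues into classes modulo $S\pi\Gamma$. A class used by no probe gets one filler of period $S\pi\Gamma$. A class used by a probe gets $Z/\pi-1$ fillers of period $S\Gamma Z$.

We omit one filler of the first kind at place $(1,0)$, and call its period $b_0$. The regular tasks fill every other place, so
$$\sum_{i\text{ regular}}\frac1{b_i}=W-\frac1{b_0}. \tag{5}$$

**Parameters.** Let $\Xi=\omega^{O(1)}$ depend only on $\omega$ and exceed the number of regular tasks and all their periods and slacks. Put $H=\Xi^{10}$ and $\epsilon=\Xi^{-2}$. Let $L$ be the least multiple of $200b_0$ above $\Xi^{30}$, so that $L\le2^{\omega-1}$ for large $\omega$. Finally put
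$$\Lambda=LS/2,\qquad U=3\Xi^{10}\Lambda,\qquad P=\Lambda U,\qquad T=2P .$$
Thus $L$ phases last $\Lambda$ rounds, or $P$ days.

The instance $B$ consists of the background, the regular tasks, and $\Lambda/b_0-1$ *throttle* tasks of frequency $P$. It can be computed in time $\omega^{O(1)}$.

*Proof of Theorem 3.3(1).* The throttle tasks take the days of the omitted filler, except for one spare day in every $P$ days. Each spare day lies in round 1 of a cycle, at the start of an odd phase.

Take a solution of the strip system for the given sequence of claims. Align it so that spare day $j$ starts phase $jL+1$. Give the odd spare days to the cashier. Give spare day $2t$ to the cashier if day $t$ is claimed, and otherwise to the task of day $t$, if there is one.

After each rise the cashier now has an extra execution. Its next visit follows within $6s_0-1$ rounds, so it can use any cell. All other tasks of $B$ follow their intended schedule. Task $i$ of $A$ recurs within $Ta_i$ days. ∎

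### 5.4 Rigidity

Now fix any valid schedule of $B\sqcup TA$, and regard the executions of $TA$ as holidays. Let $\dots<h_j<h_{j+1}<\dots$ be the *free* days, those not used by the background. Any $U$ consecutive days contain at most $W$ free days, so
$$h_{j+W}\ge h_j+U. \tag{6}$$

A *block* is a run of $HW$ consecutive free days, cut into $H$ rounds of $W$ *slots*. It is *tidy* if

* each regular task $i$ occurs once in every round of one residue class modulo $b_i$, and in no other round, and
* each regular task without slack keeps its slot.

**Lemma 5.3 (Tidy blocks).** *Every interval of $P/100$ days contains a tidy block.*

*Proof.* Extend the interval to $P$ days. It then has at most $W\Lambda$ free days. Regular task $i$ uses at least $\Lambda/b_i-2$ of them, and the throttle uses at least $\Lambda/b_0-1$. By (5), the number of free days is $W\Lambda-O(\Xi)$, and task $i$ occurs $\Lambda/b_i+O(\Xi)$ times.

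Define the *loss* of an interval as the sum of all differences $h_{j+W}-h_j-U$ inside it, plus the amounts by which hops of regular tasks inside it fall short of their frequencies. The counts above bound the total loss by $O(\Xi^3U)$. So some subinterval of the original interval has $\Xi^{13}U$ days and loss below $U/(10W)$.

By (6), one of its first $W$ gaps between free days has length at least $U/W$. Start the rounds after this gap, and let $\xi_x(t)$ be the day of slot $x$ in round $t$, minus $tU$. All the numbers $\xi_x(t)$ lie in a range of length at most $U-0.9U/W$.

A hop of task $i$ over more than $b_i$ rounds would exceed its frequency. A hop over fewer rounds would lose at least $0.9U/W$. So every hop spans exactly $b_i$ rounds.

By (6), $\xi_x(t)$ is nondecreasing in $t$, so a task without slack cannot move to a later slot. These tasks therefore change slots fewer than $\Xi^2$ times in total. Some $H$ consecutive rounds away from the ends contain no change. ∎

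**Lemma 5.4 (Rigidity).** *Remove $\Xi$ rounds from each end of a tidy block. In the rest, $h_{j+W}=h_j+U$. There are an integer $o$ and a sign such that the anchors and plugs intended for lane $x$ occur on days congruent to $o\pm\operatorname{off}(x)$ modulo $U$.*

*If the sign is $+$, then $o$ can be chosen so that the following holds, with place $(t,x)$ meaning day $o+tU+\operatorname{off}(x)$. The tasks of each closed body lie in that body and fill it in all rounds divisible by 6. Its plugs occur in rounds divisible by 2 and by 3, respectively. Walkers use only open places.*

We call $o$ the *origin*, and we call the block *forward* if the sign is $+$. Reversing time changes the sign.

*Proof.* A *layer* is a residue class of rounds modulo $S$. Let $\mu(t)$ count the walkers and partners due in layer $t$. Let $f_\pi(t,u)$ count the anchors and plugs of colour $\pi$ that are due in layer $t$ when the round is $u\bmod\pi$. Let $\bar f_\pi(t)$ be its mean over $u$.

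The sum $\sum_t\bar f_\pi(t)$ is $1-1/\pi$ for a single and $6-7/\pi$ for a closed body. With $\eta=7S/W^3$, it follows that
$$\sum_t\Bigl(\mu(t)+\sum_\pi\bar f_\pi(t)\Bigr)\ge SW-\eta. \tag{7}$$

We average the number of tasks per round, which is at most $W$, along progressions of rounds within one layer. These have difference at most $S\Xi$ and run through the whole block. Each colour that does not divide the difference contributes its mean $\bar f_\pi(t)$. By the choice of $H$, the total error is at most $\eta$.

*Step 1: colours occupy whole layers.* Difference $S$ gives $\mu(t)+\sum_\pi\bar f_\pi(t)\le W+\eta$. By (7), this quantity is also at least $W-S\eta$ in every layer. Difference $S\pi$ then gives
$$f_\pi(t,u)\le\bar f_\pi(t)+(S+1)\eta\qquad\text{for all }u.$$

So the integer $\sum_t\max_uf_\pi(t,u)$ is at most 1 for a single and at most 6 for a closed body. One anchor already accounts for that many layers. Thus $f_\pi\le1$, a single's colour appears in one layer, and a closed body's colour appears in the six layers of one class modulo $s$.

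The same inequalities show that $\mu(t)$ plus the number of colours appearing in layer $t$ is at most $W$.

*Step 2: probes need their own colours.* Average along the rounds of a probe in a layer $t$ that it visits. There the round has a fixed residue $u_\pi$ modulo each colour of the probe. Counting the probe itself, we get
$$\sum_{\pi\mid Z}\bigl(\bar f_\pi(t)-f_\pi(t,u_\pi)\bigr)\ge1-(S+1)\eta>0 .$$
So one of its colours appears in layer $t$ and has a *vacancy* there, meaning a residue $u$ with $f_\pi(t,u)=0$.

The probe visits the $s$ layers of a class modulo 6, and each of its $s$ colours appears in at most one of them. Hence each appears in exactly one, these layers are distinct, and each colour has a vacancy in its layer.

*Step 3: the layers.* By the constant path 0, the colours of the bodies $(a,0)$ lie in distinct classes $\theta(a)$ modulo $s$. Changing this path at $a$ shows that every $\chi(y,a,x)$ lies in class $\theta(a)$.

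Two singles with the same $y$ and different $a$ share a probe. At least two values of $a$ have singles. So all singles with a given $y$ lie in one class $\psi(y)$ modulo 6.

The layer with residues $\psi(y)$ and $\theta(a)$ contains all $W$ colours $\chi(y,a,\cdot)$. By Step 1 it contains no other colour, no walker and no partner. We call such a layer *pure*. In particular $\psi$ is injective. Renumber the rounds so that $\psi$ misses 0. Then all layers not divisible by 6 are pure.

For each $y$, every closed body shares a probe with a single of that $y$. It therefore has a vacancy in each of its five pure layers. In the one layer where both plugs are due, all $\pi$ of its tasks are due, so it has no vacancy there. That layer is thus the one divisible by 6.

*Step 4: the slots.* Two anchors or plugs of different colours that are due in the same layer meet in some round, by the Chinese remainder theorem. So they have different slots. A pure layer has $W$ colours, so each of them has exactly one slot there. Every plug shares a pure layer with all anchors of its colour. Hence all anchors and plugs of a colour have the same slot.

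Every slot now holds a task without slack. Together with (6), this gives $h_{j+W}=h_j+U$ in the shortened block. Each colour thus has a fixed offset within the rounds.

Probes need vacancies, so they visit only pure layers. There a probe must take the slot of its own colour, unless another colour of the layer is vacant in that round. Each colour has at most two vacant residues, and these other colours do not divide the probe's period. So the exception affects a fraction $O(W^{-3})$ of its executions, and some $s+1$ consecutive executions are all in its own slots. Consequently, in the cyclic order of its layers, the offsets of its colours increase by at most its slack.

By the constant paths, and because every lane has a closed body, all colours intended for lane $x$ have one common offset $\xi_x$. Next use the path that equals $x+1$ at one point and $x$ elsewhere. It gives $|\xi_{x+1}-\xi_x|\le1$ for even $x$, and $|\xi_{x+1}-\xi_x|\le2$ for odd $x$.

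The $\xi_x$ are distinct, and the task of frequency 3 prevents any three of them from being consecutive integers. By induction on $x$, we get $\xi_x=o\pm\operatorname{off}(x)$ with a common sign.

Suppose the sign is $+$. The staircase probe visits $s$ offsets spaced 3 apart, each once per cycle, and never goes up by more than 3. It must visit them in increasing cyclic order. Hence $\theta(a+6)=\theta(a)+6$ for all $a$, so $\theta$ is a translation. Shifting the round numbers by a multiple of 6 makes $\theta$ the identity. The remaining claims now follow from Step 3. ∎

### 5.5 Between Tidy Blocks

Fix a shortened tidy block $J_m$ in each interval $[mP/100,(m+1)P/100)$. *Stretch* $m$ runs from the start of $J_m$ to the end of $J_{m+1}$. Between the blocks the schedule may be irregular. We measure how many extra days this consumes.

For each regular task $i$, fix one execution in every block. Suppose those in $J_m$ and $J_{m+1}$ are $\nu$ hops and $\Delta$ days apart. The task's *advance* in the stretch is $\delta_i=\nu b_iU-\Delta$, and its *cost* is $g_i=\delta_i/(b_iU)$.

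Tasks without slack have $\delta_i\ge0$, and all others have $\delta_i\ge-\Lambda\Xi$. So the negative costs in a stretch add up to at least $-\epsilon$.

For each residue of $j$ modulo $W$, the quantity $h_j-U\lfloor j/W\rfloor$ is nondecreasing, and it is constant on each block. The background's cost $g_0\ge0$ is the total increase of these $W$ quantities over the stretch, divided by $U$. The *cost of the stretch* is $g_0+\sum_ig_i$.

**Lemma 5.5 (Budget).** *Let $0<m'-m<100$. The costs of stretches $m,\dots,m'-1$ and the number of holidays between $J_m$ and $J_{m'}$ add up to at most $1+\epsilon$.*

*Proof.* Let $G_i$ and $G_0$ be the costs summed over these stretches. Choose an interval $J$ of $\lfloor H/2\rfloor U$ days within $J_m$, and a translate $J+\Delta$ within $J_{m'}$. We average, over $t\in J$, the numbers of executions in $(t,t+\Delta]$ and in $(t+\Delta,t+P]$.

On each block, the index of the latest execution of task $i$ is a staircase function of time. Its steps have length $b_iU$, up to displacements of less than $2W$ days. Comparing its averages on $J$ and $J+\Delta$ shows that the first interval contains on average
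$$\Delta/(b_iU)+G_i\pm O(\Xi^{-9})$$
executions of task $i$. The same calculation is exact for the free days and gives $W\Delta/U-G_0$.

For the second interval, take a task of frequency $a$ and write $P-\Delta=\nu a+a'$ with $0\le a'<a$. Every translate of $J$ contains at least $\lfloor|J|/a\rfloor$ of its executions. So its average is at least $\nu+a'\lfloor|J|/a\rfloor/|J|$. For a background task this equals $(P-\Delta)/a$. For a regular task it is at least $(P-\Delta)/(b_iU)-O(\Xi^{-9})$.

Every interval $(t,t+P]$ also contains $\Lambda/b_0-1$ throttle executions and all the holidays in question. It has only $P$ days, so adding these counts and using (5) proves the lemma. ∎

**Lemma 5.6 (Limited damage).** *All blocks have the same sign. If they are forward, then in every stretch:*

1. *The origin modulo $SU$ is unchanged or decreases by one. In the second case we call the stretch a shift.*
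2. *With steps and cells numbered from the first origin, and at most three spoiled residues, all classes but at most one behave.*
3. *In a shift all classes behave. If the stretch is a shift, or some class fails to behave, then its cost is at least $0.9$.*

*Proof.* By Lemma 5.5, the positive costs in a stretch add up to at most $1+2\epsilon$.

*The lanes.* Let $d_x\in[0,U)$ be the distance modulo $U$ by which the anchors of lane $x$ have moved backwards. Each of them has advance at least $d_x$, and the reciprocals of their periods add up to at least $3/4$. Together they cost at least $\frac34d_x/U$.

On the circle $\mathbb Z/U$, each of the $W$ subsequences $h_j,h_{j+W},\dots$ moves forward from an old lane position to a new one. Add, for each $x$, the forward arc of length $d_x$ from the new position of lane $x$ to its old position. All these arcs form closed forward walks, so they cover every edge of the circle equally often, say $\lambda$ times. Then
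$$\lambda=g_0+\sum_xd_x/U\le\tfrac43(1+2\epsilon),$$
and so $\lambda\le1$.

Two lanes on adjacent days therefore cannot both have $d_x\ge2$. If the sign changed, the $d_x$ would be pairwise distinct, and some pair of lanes $2j,2j+1$ would violate this. So the sign is unchanged, and all $d_x$ equal one value $d\in\{0,1\}$. From now on let the blocks be forward.

*The bodies.* Call a closed body *disturbed* if one of its tasks has advance different from $d$.

If $d=1$, then $\lambda=1$ and $g_0=1-W/U$. Every regular task then has cost at most $3\epsilon$, and so advance below $U/2$. No body is disturbed, and the anchors and plugs show that the origin decreases by one.

If $d=0$, the origin is unchanged modulo $U$. It is also unchanged modulo $sU$. Otherwise every anchor in the $W/2$ odd lanes would have advance at least $U$, at a total cost above 2.

Still for $d=0$, take a closed body of colour $\pi$. Its $\pi$ tasks have advances divisible by $sU$, and in both blocks their rounds take all residues modulo $\pi$. So their advances add up to a multiple of $s\pi U$. Their periods are at most $3s\pi$, so a disturbed body costs at least $1/3$. Hence at most three bodies are disturbed. The plugs of any other closed body show that the origin is unchanged modulo $SU$. This proves part 1.

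*The cells.* Spoil the steps whose rounds meet a disturbed body. These form at most three residues modulo $s$.

The partial advances of a task without slack are nondecreasing. So throughout the stretch, each task of an undisturbed body occurs on the day predicted by $J_m$ or one day earlier, and in both cases in the same cell. The task of frequency 3 also takes a day of every cell. At an unspoiled step, an open cell therefore has room for at most one walker, and the other cells have room for none.

*The walkers.* Suppose all walkers of a class have advance below $U/2$. Assign their executions to steps by continuing their progressions from $J_m$. Extend the numbering of cells to all integers, so that every execution has a cell. Each walker goes up at most $r$ cells per visit, and it starts and ends the stretch on open cells.

At unspoiled steps it is on an open cell or outside $\{0,\dots,D-1\}$. The outside is more than $4r$ cells from every open cell. So the walker cannot leave upwards, and it could not return after leaving downwards. The class therefore behaves.

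Suppose instead that a walker of class $c$ has advance at least $U/2$. Every walker's advance is within $3W$ of a nonnegative multiple of $U$. Inside each block all classes behave, so by Lemma 5.2(1) each track carries equally many walkers in both blocks. The rounded advances of class $c$ thus add up to a positive multiple of $6s_cU$, and the class costs at least $1-\epsilon$. This can happen to at most one class, and not when $d=1$. Parts 2 and 3 follow. ∎

### 5.6 Recovering the Supervised Schedule

*Proof of Theorem 3.3(2).* After reversing time if necessary, all blocks are forward. By Lemma 5.6(1) we can number rounds and phases consistently over all time. Each shift removes one day from this numbering.

Lemma 5.2 assigns values to the lines of each stretch. Consecutive stretches overlap in a block, where all classes behave and agree. So these values combine into one solution of the strip system. After translating line numbers, its rises are the lines $(2t+1)L$ and the lines $2tL$ with $y_t=1$, for some sequence $y$ accepted by $\mathcal M$.

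An *event* is a holiday or a stretch of cost at least $0.9$. By Lemma 5.5, any two events are more than $0.9P$ days apart. Every shift is an event.

Let $u_j$ be the day on which phase $jL+1$ begins. If line $jL$ is a rise, then by Lemma 5.2(3), $u_j$ lies in a stretch in which the cashier fails to behave. That stretch is an event and is not a shift.

In particular, $u_j$ lies in such an event for every odd $j$. Since $u_{2t+1}-u_{2t-1}\le2P$, there is at most one further event between those at $u_{2t-1}$ and $u_{2t+1}$. Define day $t$ of a supervised schedule as follows.

* If $y_t=1$, the day is claimed. The further event then comes from a rise, so it is neither a holiday nor a shift.
* If the further event is an execution of a task of $TA$, the day is given to that task.
* Otherwise the day is idle.

This accounts for every execution of $TA$, and $\mathcal M$ accepts the claims. Every shift corresponds to an idle day of its own.

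Consider a hop $(t,t']$ of task $i$ that contains $e$ idle days. In the original schedule, its two executions lie before $u_{2t+1}-0.9P$ and after $u_{2t'-1}+0.9P$. At most $e$ shifts occur between $u_{2t+1}$ and $u_{2t'-1}$. Hence
$$2Pa_i\ge2P(t'-t-1)-e+1.8P .$$
So $t'-t\le a_i+0.1+e/(2P)$, and by integrality $t'-t-e\le a_i$. The supervised schedule is weakly valid. ∎

## 6 Conclusion

Pinwheel Scheduling with $k$ tasks can express nondeterministic computations in space $2^{(1-o(1))k}$. The bounds obtained from the Pareto surfaces of [6] therefore have the right top exponent. This holds unconditionally for the size of the surface and its largest frequency, under ETH for the running time, and unless $\mathrm P=\mathrm{PSPACE}$ for the kernel size.

Two questions remain. Our error term $(\log k)^{O(1)}$ has a very large exponent. Is $\log\log|\mathcal C_k|=k+O(1)$? Our instances also have density close to 1. How does the dependence on $k$ change as the density falls towards $5/6$?

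## References

[1] M. Y. Chan, F. Chin. Schedulers for larger classes of pinwheel instances. *Algorithmica* 9, 1993.

[2] Y. Chen, J. Flum, M. Müller. Lower bounds for kernelizations and other preprocessing procedures. *Theory of Computing Systems* 48, 2011.

[3] D. Dutu. The sharp deadline cap for seven pinwheel tasks. arXiv:2612.27613, 2026.

[4] P. C. Fischer, A. R. Meyer, A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory* 2, 1968.

[5] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias. Pinwheel Scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

[6] L. Gąsieniec, B. Smith, S. Wild. Towards the 5/6-density conjecture of Pinwheel Scheduling. *ALENEX*, 2022. arXiv:2111.01784.

[7] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, D. Varvel. The pinwheel: a real-time scheduling problem. *HICSS*, 1989.

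[8] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[9] A. Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. *STOC*, 2024. arXiv:2606.27104.

[10] R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

[11] Y. Kobayashi, B. Lin. Hardness and fixed parameter tractability for pinwheel scheduling problems. *ISAAC*, 2025.

[12] Y. Kobayashi, B. Lin, J. Swernofsky. Dense pinwheel packing is strongly NP-complete. arXiv:2609.20075, 2026.

[13] MathIsEvenEasier. Six-task counterexample to the pinwheel kernel conjecture. github.com/MathIsEvenEasier/pinwheel-kernel-counterexample, as cited in [3].

[14] J. B. Orlin. The complexity of dynamic languages and dynamic optimization problems. *STOC*, 1981.

[15] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

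## Appendix A: Omitted Proofs

*Proof of Lemma 4.1.* We use the usual simulation of tapes by counters [4]. A constant number of counters, read as digits in base $Y+1$, can hold an integer of $O(n)$ bits. The tests for $0$ and $Y$ detect carries. With auxiliary counters, such integers can be multiplied and divided by constants. Two of them represent a tape of length $O(n)$ as two stacks.

Starting with all counters zero, the machine counts up to $Y$, recovers $w$ from $x=(Y-4)/9$, and simulates a linear-space machine for $\mathcal L$. If it can accept, it can do so within $Y^{O(1)}$ steps.

We add a multi-digit step counter that is large enough for this. The machine blocks on rejection or when the step counter overflows. On acceptance it empties all counters and restarts. Because of the step counter, every cycle of configurations passes through a restart, and so contains an accepting computation from the initial configuration. Conversely, an accepting computation gives a cycle. ∎

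*Proof of Lemma 5.1.* We use a Cook–Levin tableau with three components. The forbidden patterns may depend on the column, so they can fix constants and mark the two ends of the strip.

The first component is a binary counter modulo $2L$ that increases by one in each line. Auxiliary bits along the line hold the carries, compare the counter with the constants $0,1,L+1,2L-1$, and copy the results to all columns.

The second component holds two states $q,q'$ of $\mathcal M$ in aligned columns, and a bit $y$ in column 1. It is constant except when the counter wraps around. At that point the new $q$ must equal the old $q'$, while $y$ and $q'$ are arbitrary.

The third component holds the configuration of a fixed deterministic one-tape Turing machine that evaluates circuits. When the counter is 0, it must be the initial configuration, with the circuit of $\mathcal M$ and the triple $(q,y,q')$ as input. The machine makes one move per line and must have accepted when the counter is $2L-1$. We take $\omega$ larger than its time and space requirements.

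Finally, we require $p(n)=1$ exactly when the counter is $L+1$, or the counter is 1 and $y=1$. With a constant number of bits per site, all these conditions can be checked on $2\times2$ windows. Solutions correspond to two-sided runs of $\mathcal M$, with one transition every $2L$ lines, and their rises are as stated. ∎
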